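\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Correction and a Short Proof of the Safety Theorem for Composed Polytopic Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Manzie, and Pu enforce smooth constraints and minimum distance constraints between polytopes through a single quadratic program, and their main theorem states that the closed loop is safe. We give a short, self-contained safety proof for AND/OR compositions of such constraints, under their regularity assumption on the polytopes. The proof rests on one completed square and a last-crossing argument, and uses no generalized gradients or comparison lemma. For Carath\'eodory solutions, it yields the theorem with no additional hypothesis. For Filippov solutions, we show by a two-state example that the theorem is false as stated. The same short proof covers these solutions if, near the boundary of the safe set, the active smooth constraints are continuously differentiable and the dual rates returned by the program are locally bounded. A bound on these rates was part of the earlier single-pair controller on which the program is based.
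\end{abstract}

\section{Introduction}

Vehicles in a marine multi-agent system must avoid collisions while keeping one another within range, field of view, and line of sight. Range and field-of-view constraints have explicit formulas. The other two are distances between moving polytopes, which are defined by optimization and are not differentiable everywhere. Yang, Manzie, and Pu \cite{ymp} compose all four into one control barrier function (CBF) and enforce it by a quadratic program (QP). Their main result \cite[Theorem~2]{ymp} states that a trajectory starting in the safe set remains there.

This design joins two lines of work. In \cite{gce17,gce18}, Boolean compositions of barrier functions were analyzed with generalized gradients, and enforced through almost-active constraints. In \cite{tzs22}, the distance between two polytopes was controlled by making the rates of its dual variables decision variables of the QP. The derivative formula there is obtained by integrating linearized constraints into a curve of dual feasible points, under an assumption on how the closest faces change in time. The proof in \cite{ymp} imports seven results from \cite{gce17,gce18,tzs22,tzs23}: an invariance criterion, two rules of set-valued calculus, two persistence properties of index sets, a derivative bound, and the Lipschitz continuity of the distance.

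Other work treats the two ingredients separately. Nested compositions of smooth functions are considered in \cite{ong,kamaldar}. The current version of \cite{tzs23} makes the distance differentiable by requiring one body to be strongly convex. In \cite{chen}, signed distances between polytopes are used with the generalized gradient criterion of \cite{gce17}. We know of no second proof for the mixed composition of \cite{ymp}.

The aim of this paper is to prove safety directly, without any of the seven imported results. Doing so reveals a missing hypothesis. Our contributions are as follows:
\begin{itemize}
\item For AND/OR compositions and polytopes that are regular in the sense of \cite{ymp}, one argument proves safety for two notions of solution. Carath\'eodory solutions need no further hypothesis. Filippov solutions are safe if, near the boundary of the safe set, the active smooth constraints are $C^1$ and the dual rates are locally bounded.
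\item We exhibit a system that meets every hypothesis of \cite[Theorem~2]{ymp} and has an unsafe Filippov solution. Since \cite{ymp} works with Filippov solutions, its statement cannot be proved as printed. The bound on the dual rates in \cite{tzs22}, which \cite{ymp} omits, repairs it.
\end{itemize}

The tools we use are classical. The multiplier bound and exact penalty in Lemma~\ref{lem:dual} are standard in parametric optimization \cite{bs}, and uniqueness of the multiplier is argued as in \cite{tzs22}. Step~1 of the main proof is the almost-active idea of \cite{gce18} and \cite[Remark~4]{tzs22}. Step~2 adapts the proof of Zygmund's monotonicity lemma \cite{saks} and, as in \cite{ms}, looks only just outside the safe set.

\noindent\textbf{Notation:} We write $\operatorname{co}$ for the convex hull and $\|\cdot\|$ for the Euclidean norm. Dual variables are row vectors, and vector inequalities hold entrywise. Numbered items in \cite{ymp,tzs22} refer to the arXiv versions.

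\section{Preliminaries}

This section fixes the solution concepts and the two constructions from which the controller is built.

\subsection{Solutions under Discontinuous Feedback}

Let $f$ and $g$ be continuous on an open set $\mathcal D\subseteq\mathbb R^n$, and consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad u\in\mathcal U .
\end{equation}
For a feedback $u^*$ defined on $\mathcal X\subseteq\mathcal D$, put $F:=f+gu^*$ and
\begin{equation}\label{eq:K}
K(x):=\operatorname{co}\{\lim_{m\to\infty}F(x_m)\mid x_m\in\mathcal X,\ x_m\to x\}.
\end{equation}

\begin{definition}
An absolutely continuous $x:[0,T]\to\mathcal D$ is a \emph{Carath\'eodory solution} if $x(t)\in\mathcal X$ and $\dot x(t)=F(x(t))$ for almost every $t$. It is a \emph{Krasovskii solution} if $\dot x(t)\in K(x(t))$ for almost every $t$.
\end{definition}

\emph{Filippov solutions} are defined like Krasovskii solutions, except that only limits attainable outside every null set are kept in \eqref{eq:K}. Every Filippov solution is therefore a Krasovskii solution.

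\subsection{Boolean Composition}

Let $h_g$ be obtained from finitely many components $h_\ell:\mathcal D\to\mathbb R$ by nested minima (AND) and maxima (OR). The safe set is
\[
\mathcal C_g:=\{x\in\mathcal D\mid h_g(x)\ge0\}.
\]
A component is \emph{$\epsilon$-active} at $x$ if $|h_\ell(x)-h_g(x)|\le\epsilon$, and \emph{active} if this holds with $\epsilon=0$. Some component is active at every point. For each number $c$, the statement $h_g\ge c$ is an AND/OR combination of the statements $h_\ell\ge c$.

\subsection{Distance between Polytopes}

Consider two polytopes
\[
\mathcal P^a(x):=\{p\in\mathbb R^3\mid A^a(x)p\le b^a(x)\},\qquad a\in\{1,2\},
\]
and let $d(x)$ be the distance between them.

\begin{assumption}[Assumption 1 of \cite{ymp}]\label{as:poly}
The maps $A^a,b^a$ are $C^1$ on $\mathcal D$. For each $x\in\mathcal D$, the polytope $\mathcal P^a(x)$ is bounded, its interior is nonempty, and the rows of $A^a(x)$ that are tight at any one vertex are linearly independent.
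\end{assumption}

For $\lambda=(\lambda^1,\lambda^2)$, define the $C^1$ functions
\begin{align*}
L(x,\lambda)&:=-\tfrac14\|\lambda^1A^1(x)\|^2-\lambda^1b^1(x)-\lambda^2b^2(x),\\
E(x,\lambda)&:=\lambda^1A^1(x)+\lambda^2A^2(x).
\end{align*}
The dual of the squared distance problem is
\begin{equation}\label{eq:dual}
\max_{\lambda}\ L(x,\lambda)\quad\text{s.t.}\quad E(x,\lambda)=0,\ \lambda\ge0 .
\end{equation}
Lemma~\ref{lem:dual} will show that it has a unique maximizer $\lambda^*(x)$. We write $\dot L(x;v,\mu)$ and $\dot E(x;v,\mu)$ for the derivatives of $L$ and $E$ at $(x,\lambda^*(x))$ in the direction $(v,\mu)$. Both are linear in $(v,\mu)$. They are the expressions in \cite[(16), (17b)]{ymp}, where the \emph{dual rate} $\mu$ is denoted by $\dot\lambda$.

\section{Problem Statement}

\subsection{Constraints}

The components of $h_g$ are of two kinds. The smooth constraints $h_i$, $i\in\mathcal I_s$, such as range and field of view, are locally Lipschitz functions that the controller handles through their gradients. The collision avoidance and line-of-sight constraints are
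\[
h_j:=d_j-r_j,\qquad j\in\mathcal I_n,
\]
where $r_j\ge0$ and $d_j$ is the distance between a pair of polytopes. We attach the index $j$ to all objects associated with that pair.

The composition \cite[(34)]{ymp} uses AND, and its applications also use OR. A negated smooth constraint is simply another smooth constraint. Negated distances are excluded, since the QP below bounds the rate of a distance only from below.

\subsection{Control Objective}

Fix $\epsilon_1,\epsilon_2>0$, a weight $Q\succ0$, a nominal input $u_r$, and an extended class-$\mathcal K$ function $\alpha:\mathbb R\to\mathbb R$ (continuous and strictly increasing, with $\alpha(0)=0$). With $v:=f(x)+g(x)u$, the program \cite[(36)]{ymp} is
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{u\in\mathcal U,\,(\mu_j)}\ &\|u-u_r(x)\|_Q\\
\text{s.t.}\quad&\langle\nabla h_i(x),v\rangle\ge-\alpha(h_g(x)),\label{eq:qs}\\
&\dot L_j(x;v,\mu_j)\ge-\alpha(h_g(x)),\label{eq:qL}\\
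&\dot E_j(x;v,\mu_j)=0,\label{eq:qE}\\
&\mu_{j,k}\ge0\ \text{ whenever }\lambda^*_{j,k}(x)\le\epsilon_2,\label{eq:qsign}
\end{align}
\end{subequations}
where $i\in\mathcal I_s$ and $j\in\mathcal I_n$ range over the components that are $\epsilon_1$-active at $x$.\footnote{In \cite{ymp}, \eqref{eq:qsign} is indexed by pairs of rows, one from each polytope. The two forms agree because each block of $\lambda_j^*$ has a zero entry: a polytope has at least four rows, and at most three are tight at a closest point.} Feasibility at $x$ presupposes that these $h_i$ are differentiable at $x$.

Let $u^*(x),(\mu_j^*(x))$ be a feasible point of \eqref{eq:qp}, chosen for each $x$ in some set $\mathcal X\subseteq\mathcal D$. In \cite{ymp}, this point is a minimizer and $\mathcal X\supseteq\mathcal C_g$. We will need neither property.

\begin{problem}\label{prob}
Determine when every closed-loop solution with $x(0)\in\mathcal C_g$ stays in $\mathcal C_g$ for as long as it is defined.
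\end{problem}

As in \cite{ymp}, the existence of solutions is not part of the problem.

\section{Main Results}

We first derive all the facts about the distance that we need from one identity, and then address Problem~\ref{prob}. Beyond elementary analysis and the geometry of polytopes, we use two textbook results. A minimizer of a differentiable function under linear inequalities has Lagrange multipliers. An absolutely continuous function on an interval maps null sets to null sets.

\subsection{A Lower Bound on the Distance}

For $p,q\in\mathbb R^3$, let $s$ be the column that stacks the slacks $b^1-A^1p$ and $b^2-A^2q$. Expanding the square on the right verifies that, for every $x$ and $\lambda$,
\begin{equation}\label{eq:id}
\|p-q\|^2=L+Eq+\big\|p-q+\tfrac12(\lambda^1A^1)^\top\big\|^2+\lambda s .
\end{equation}

\begin{lemma}\label{lem:dual}
Let Assumption~\ref{as:poly} hold. Then \eqref{eq:dual} has value $d^2(x)$ and a unique maximizer $\lambda^*(x)$. The function $d^2$ is locally Lipschitz, and $\lambda^*$ is continuous. Each $\bar x\in\mathcal D$ has a neighborhood on which, for some constant $R$,
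\begin{equation}\label{eq:pen}
d^2(x)\ge L(x,\lambda)-R\|E(x,\lambda)\|\quad\text{for all }\lambda\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
First let $(p,q)$ be a closest pair at $x$. By \eqref{eq:id}, every feasible point of \eqref{eq:dual} has $L\le d^2$, with equality exactly when
\begin{equation}\label{eq:kkt}
-\lambda^1A^1=\lambda^2A^2=2(p-q)^\top,\qquad\lambda s=0 .
\end{equation}
These are the Lagrange conditions for $(p,q)$, so they have a solution $\lambda\ge0$. It is unique, because the rows tight at a point of a polytope are tight at some vertex and hence are independent.

Identity \eqref{eq:id} also gives \eqref{eq:pen}, with $R$ any bound for $\|q\|$ on the sets $\mathcal P^2(x)$ with $x$ near $\bar x$. Such a bound exists. Otherwise there are $x_m\to\bar x$ and $q_m\in\mathcal P^2(x_m)$ with $\|q_m\|\to\infty$. An accumulation point $e$ of $q_m/\|q_m\|$ then satisfies $A^2(\bar x)e\le0$, so $\mathcal P^2(\bar x)$ contains a ray.

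Next let $p,q$ be fixed interior points of the polytopes at $\bar x$. Their slacks are positive, since a row tight at an interior point would be a zero row tight at every vertex. Thus all entries of $s$ exceed some $\delta>0$ for $x$ near $\bar x$, and \eqref{eq:id} yields
\[
\delta\textstyle\sum_k\lambda_k^*(x)\le\|p-q\|^2 .
\]
On a small ball about $\bar x$, the function $d^2$ is therefore the maximum of the right side of \eqref{eq:pen} over a fixed compact set of $\lambda\ge0$. These functions of $x$ share a Lipschitz constant, which $d^2$ inherits. Finally, as $x\to\bar x$, any accumulation point of the bounded family $\lambda^*(x)$ is feasible for \eqref{eq:dual} at $\bar x$ with value $d^2(\bar x)$. It equals $\lambda^*(\bar x)$ by uniqueness, so $\lambda^*$ is continuous.
\end{proof}

Since \eqref{eq:pen} does not require $E=0$, the dual variable can be moved along a straight line.

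\begin{lemma}\label{lem:rate}
Let Assumption~\ref{as:poly} hold. Suppose that $\dot E(x;v,\mu)=0$ and that $\mu_k\ge0$ whenever $\lambda_k^*(x)=0$. If $y(\tau)=x+\tau v+o(\tau)$ as $\tau\downarrow0$, then
\[
d^2(y(\tau))\ge d^2(x)+\tau\dot L(x;v,\mu)+o(\tau).
\]
\end{lemma}

\begin{proof}
For small $\tau>0$, we have $\lambda^*(x)+\tau\mu\ge0$. Apply \eqref{eq:pen} at $(y(\tau),\lambda^*(x)+\tau\mu)$, where $E=o(\tau)$ and $L=d^2(x)+\tau\dot L+o(\tau)$.
\end{proof}

\subsection{Safety of the Closed Loop}

The next two assumptions are not needed for Carath\'eodory solutions.

\begin{assumption}\label{as:smooth}
If $i\in\mathcal I_s$ and $h_i(\bar x)=h_g(\bar x)=0$, then $h_i$ is $C^1$ near $\bar x$.
\end{assumption}

The range and field-of-view functions of \cite{ymp} are $C^1$ near every point at which they are differentiable. For them, Assumption~\ref{as:smooth} follows from \cite[Assumption~5]{ymp}, which requires differentiability on $\mathcal C_g$. For other functions, it makes explicit the continuity of $\nabla h_i$ used in \cite[(48)]{ymp}.

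\begin{assumption}\label{as:bound}
If $j\in\mathcal I_n$ and $h_j(\bar x)=h_g(\bar x)=0$, then $\mu_j^*(x)$ is bounded for $x\in\mathcal X$ near $\bar x$.
\end{assumption}

This is the hypothesis absent from \cite{ymp}. It holds automatically if the linear constraints $\|\mu_j\|_\infty\le M$ are added to \eqref{eq:qp}, as in \cite[(18e)]{tzs22}.

\begin{theorem}\label{thm:main}
Let $h_g$ be an AND/OR composition of locally Lipschitz functions $h_i$, $i\in\mathcal I_s$, and of functions $h_j=d_j-r_j$, $j\in\mathcal I_n$, whose polytopes satisfy Assumption~\ref{as:poly}. Let \eqref{eq:sys} be controlled by a feasible point of \eqref{eq:qp}, and suppose that either
\begin{enumerate}[label=(\alph*)]
\item $x:[0,T]\to\mathcal D$ is a Carath\'eodory solution, or
\item $x:[0,T]\to\mathcal D$ is a Filippov or Krasovskii solution, and Assumptions~\ref{as:smooth} and~\ref{as:bound} hold.
\end{enumerate}
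If $x(0)\in\mathcal C_g$, then $x(t)\in\mathcal C_g$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Suppose not. Since $h_g$ is continuous by Lemma~\ref{lem:dual}, we may decrease $T$ and find $t_0<T$ such that $h_g\circ x$ vanishes at $t_0$ and is negative on $(t_0,T]$. In case (b), take an open neighborhood $W$ of $x(t_0)$ on which the components inactive at $x(t_0)$ stay inactive, and the active ones have the properties in Assumptions~\ref{as:smooth} and~\ref{as:bound}. Decrease $T$ again so that $x([t_0,T])\subset W$.

\emph{Step 1: Almost every velocity satisfies the active constraints.}
Call $v\in\mathbb R^n$ \emph{certified} at $y$ if, for some dual rates, it satisfies \eqref{eq:qs}--\eqref{eq:qsign} at $y$ with $\epsilon_1=\epsilon_2=0$. These constraints are linear in $(v,(\mu_j))$, so the certified velocities at $y$ form a convex set. We claim that $\dot x(t)$ exists and is certified at $x(t)$ for all $t\in[t_0,T]$ outside a null set $N$.

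In case (a), this is immediate. In case (b), let $y_m\in\mathcal X$ satisfy $y_m\to y\in W$ and $F(y_m)\to v$. For large $m$, each component active at $y$ is $\epsilon_1$-active at $y_m$, and each entry of $\lambda_j^*$ that vanishes at $y$ is at most $\epsilon_2$ at $y_m$. So every constraint required at $y$ is imposed at $y_m$. Pass to a subsequence along which $\mu_j^*(y_m)$ converges for each $j$ active at $y$. The constraints have continuous coefficients, so in the limit they certify $v$ at $y$. By convexity, all of $K(y)$ is certified, which proves the claim.

\emph{Step 2: A generic negative level cannot be crossed.}
The functions $h_i\circ x$ and $d_j^2\circ x$ are absolutely continuous, and the square root preserves null sets. Hence $h_\ell(x(N))$ is null for every component $h_\ell$. Choose $c\in(h_g(x(T)),0)$ outside these finitely many sets, and let $t\in(t_0,T)$ be the last time at which $h_g(x(t))=c$. Then $h_g\circ x<c$ on $(t,T]$. Some component equals $c$ at $x(t)$, so $t\notin N$ and $\dot x(t)$ is certified.

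Because $-\alpha(c)>0$, every component equal to $c$ at time $t$ exceeds $c$ immediately afterwards. For $h_i$ this follows from \eqref{eq:qs} and the chain rule, and for $h_j$ from \eqref{eq:qL}--\eqref{eq:qsign} and Lemma~\ref{lem:rate}. Components larger than $c$ remain so by continuity. Thus every inequality $h_\ell\ge c$ that holds at time $t$ persists for a short time, and so does their AND/OR combination $h_g\ge c$. This contradicts the choice of $t$.
\end{proof}

\begin{remark}
The proof does not use optimality in \eqref{eq:qp}, convexity of $\mathcal U$, or Lipschitz continuity of $\alpha$. In particular, it applies to the QP with $\|\mu_j\|_\infty\le M$ added. For the driftless kinematics used in \cite{ymp}, this addition preserves feasibility on $\mathcal C_g$, since $u=0$, $\mu_j=0$ remains feasible there.
\end{remark}

\section{A Counterexample}\label{sec:example}

We now show that Assumption~\ref{as:bound} cannot be deleted from Theorem~\ref{thm:main}(b).

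\subsection{Setup and Assumption Satisfaction}

Let $x=(z,\sigma)\in\mathcal D:=(\frac12,4)\times(-\frac12,\frac12)$ and $\dot x=u\in\mathcal U:=\mathbb R^2$. The agent $\mathcal P^1(x)$ is the cube $[-1,1]^2\times[0,2]$, rotated by the angle $\arcsin\sigma$ about the second coordinate axis and then raised by $z$ along the third. The obstacle is $\mathcal P^2=[-9,9]^2\times[-1,0]$. Both are described by their unit face normals. Then $d=z-|\sigma|>0$, and we take
\[
h_g:=d-2,\qquad Q:=I,\qquad u_r(x):=(1,0)-x .
\]

Both polytopes satisfy Assumption~\ref{as:poly}. The set $\mathcal D$ is open and connected, $\mathcal U$ is convex, and $\mathcal C_g$ is nonempty. There are no smooth or line-of-sight constraints. Thus Assumptions~1--5 of \cite{ymp} hold, as does our Assumption~\ref{as:smooth}. The nominal controller stabilizes $(1,0)$ exponentially, so it satisfies \cite[(30)]{ymp}.

\subsection{Results and Discussion}

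\begin{proposition}\label{prop:ex}
For this system, every $\epsilon_1,\epsilon_2>0$, and every locally Lipschitz extended class-$\mathcal K$ function $\alpha$, the QP \eqref{eq:qp} has a unique minimizing input at each $x\in\mathcal D$. The resulting closed loop has a Filippov solution that starts in $\mathcal C_g$ and leaves it.
\end{proposition}

\begin{proof}
By \eqref{eq:kkt}, the choice $u=(u_1,0)$, $\mu=0$ gives $\dot E=0$ and $\dot L=2du_1$, so it is feasible for large $u_1$. The feasible inputs thus form a nonempty polyhedron, and $u^*$ is the projection of $u_r$ onto it.

Let $\sigma\ne0$. We claim that this polyhedron is the half-plane $\langle\nabla d^2,u\rangle\ge-\alpha(h_g)$, that is,
\begin{equation}\label{eq:half}
u_1-\operatorname{sgn}(\sigma)\,u_2\ge\beta(d):=-\frac{\alpha(d-2)}{2d}.
\end{equation}
Every feasible input satisfies \eqref{eq:half} by Lemma~\ref{lem:rate}. For the converse, \eqref{eq:kkt} shows that $\lambda^*$ has three nonzero entries: $2d$ on the top of the obstacle, $2d\sqrt{1-\sigma^2}$ on the bottom of the cube, and $2d|\sigma|$ on the side of the cube that tilts downward. So $\lambda^*$ is smooth near $x$, with constant support. Let $u$ satisfy \eqref{eq:half}, and let $\mu$ be the derivative of $\lambda^*$ along $u$. Differentiating $L(x,\lambda^*(x))=d^2(x)$ and $E(x,\lambda^*(x))=0$ gives \eqref{eq:qL} and \eqref{eq:qE}.

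Now replace $\mu$ by $\mu+\kappa\lambda^*$. This leaves $\dot E$ unchanged because $E(x,\lambda^*)=0$. It leaves $\dot L$ unchanged because $\rho\mapsto L(x,\rho\lambda^*)$, $\rho\ge0$, is maximal at $\rho=1$. For large $\kappa$, all entries of the new rate are nonnegative, so \eqref{eq:qsign} holds for any $\epsilon_2$. This proves the claim.

Near $(2,0)$, the nominal input is close to $(-1,0)$ and violates \eqref{eq:half}. Projecting it, we obtain for $z$ near $2$
\[
\lim_{\sigma\to0^\pm}u^*(z,\sigma)=(1-z+\gamma,\ \mp\gamma),\quad\gamma:=\frac{\beta(z)+z-1}{2}.
\]
The feedback extends continuously to $\sigma=0$ from each side, so neither limit is lost by removing a null set. Their mean $(w(z),0)$, where $w(z):=(1-z+\beta(z))/2$, is therefore a Filippov velocity at $(z,0)$. Let $z(t)$ solve $\dot z=w(z)$ with $z(0)=2$. Then $(z(t),0)$ is a Filippov solution on a short interval and starts in $\mathcal C_g$. Since $w(2)=-\frac12$, it has $h_g=-t/2+o(t)<0$ for small $t>0$.
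\end{proof}

In this motion, the cube rocks from one lower edge to the other. The controller protects whichever edge is currently lower, while the center descends. The threshold $\epsilon_2$ is meant to prevent such switching from causing harm, but the term $\kappa\lambda^*$ cancels its effect when the dual rates are unbounded.

The example also locates the gap in \cite{ymp}. In (55)--(56) there, the limits of $\nabla h_j$ and of the closed-loop velocity are taken along one sequence, whereas the invariance criterion concerns all pairs of such limits. At $(2,0)$, the gradient limit $(1,-1)$ from $\sigma>0$ and the velocity limit $(-\frac12,\frac12)$ from $\sigma<0$ have inner product $-1<0=-\alpha(0)$.

\section{Conclusion}

For AND/OR compositions of smooth constraints and distances between regular polytopes, safety of the controller of \cite{ymp} follows from a completed square and a last crossing of a generic level. The result holds for Carath\'eodory solutions under the original hypotheses. For Filippov solutions it fails under those hypotheses, and holds when the active smooth constraints are $C^1$ and the dual rates are locally bounded near the boundary of the safe set. Restoring the bound of \cite{tzs22} ensures the latter condition and keeps the controller a QP.

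\end{document}
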